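# Randomized Paging for All Cache Sizes at Once: An Optimal Stack Algorithm and the Competitive Ratio of Multilevel Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized paging when one policy must serve every cache size with nested caches. This is the situation in a memory hierarchy, and it is known as multilevel caching or relaxed list update. As in adversarial bandits with variable plays, we share one weight vector among all budgets and let the budget act through a cap. The resulting stack algorithm is $H_k$-competitive for every cache size $k$ simultaneously, where $H_k$ is the $k$-th harmonic number. This is optimal at each size. We then determine, with its leading constant, the randomized competitive ratio for every nondecreasing access cost function. It is $(1+o(1))\ln D$, where $D$ is the deterministic ratio for the same costs.

## I. Introduction

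Computers store data in a hierarchy of memories, each larger and slower than the one before. A replacement policy decides which pages occupy the first level, which occupy the first two levels together, and so on. It therefore solves several paging problems on one request sequence, and its solutions must be nested. Policies whose caches are nested over all sizes are called *stack algorithms* [1]. Least recently used (LRU) is the standard example.

For one cache of size $k$, randomization lowers the optimal competitive ratio from $k$ to $H_k$ [2]–[4]. The algorithms that achieve this build $k$ into their phases or layers, and independent runs for different sizes need not be nested. For hierarchies, it has long been known that LRU is optimally competitive among deterministic policies under every cost function [5]. To our knowledge, two questions about randomized policies have remained open. Can a stack algorithm have the optimal ratio at every size? What is the best ratio for a given hierarchy?

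Wang and Masoud [6] met a similar difficulty in a pursuit-evasion game, where a defender scans a varying number of locations. Their benchmark is a nested chain of sets, one per budget. Their algorithm keeps one weight vector for all budgets and caps it according to the budget in force. Their nested chain suggests the caching questions above, and our algorithm resembles theirs in form. One random weight vector serves all cache sizes, and the cap is applied to a matroid rank function.

This paper has three contributions. First, we give a stack algorithm that is $H_k$-competitive for all $k$ at once, with no additive term. Second, we prove a randomized lower bound for every cost function in terms of one explicit parameter. Third, we match that bound up to lower-order terms. Thus, in every hierarchy, the randomized ratio is asymptotically the natural logarithm of the deterministic one.

## II. Literature Review

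Sleator and Tarjan [2] showed that the deterministic ratio of paging is $k$. Fiat et al. [3] proved that, given at least $k+1$ pages, no randomized algorithm has ratio below $H_k$. The algorithms Partition [4], Equitable [7] and OnlineMin [8] attain $H_k$; see [9] for a recent account. Young [10] obtained logarithmic upper and lower bounds against a smaller offline cache. All of these results concern one online cache.

OnlineMin is the closest algorithm to ours. It uses random priorities to select pages from the work-function layers of Koutsoupias and Papadimitriou [11]. For one size and without batching, our algorithm is essentially this selection rule in matroid language, and our potential is a closed form of the lazy-adversary potential of [7]. We claim no novelty for the bound at a single size. The new points are the coupling across sizes and its use for general costs.

Mattson et al. [1] introduced stack algorithms; a recent treatment is in [12]. Their online examples include LRU and random replacement, both of which have ratio $k$ [2], [13]. Aggarwal et al. [14] introduced position-dependent access costs and proved a version of LRU competitive for a restricted class of them. Chrobak and Noga [5] proved the deterministic optimality of LRU, or move-to-front, for all costs, and gave a lower bound on its ratio. We know of no comparable randomized result. The "multi-level paging" of [15] is a different problem, with one cache and several versions of each page.

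The capping step in [6] comes from Exp3.M [16]. Our design resembles that of [6] but uses none of its regret bounds. We use two classical ideas: greedy bases in a flag of matroids are nested [17], and a random shift makes the boundaries of a partition cheap [18].

## III. System Model and Problem Formulation

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\mathcal N=\{1,\dots,N\}$ | set of pages |
| $p_1,\dots,p_T$ | request sequence |
| $C_k(t)$ | first $k$ pages of the list after request $t$ |
| $c_j$ | cost of an access at position $j$, with $c_0=0$ |
| $\phi_k$, $S_n$ | $c_{k+1}-c_k$ and $c_1+\dots+c_n$ |
| $\beta$ | $0$ in the demand variant, $1$ in the bypass variant |
| $D(c)$, $R(c)$ | optimal deterministic and randomized ratios |

### A. System Model

The pages are kept in a list, with $C_k(0)=\{1,\dots,k\}$. A *cost function* is an infinite sequence $0\le c_1\le c_2\le\cdots$ that is not identically zero. A request to the page at position $j$ costs $c_j$. The list may then be rearranged for free, subject to

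$$C_k(t)\subseteq C_k(t-1)\cup\{p_t\}\quad\text{for all }k. \tag{1}$$

Under (1), a page leaving $C_k$ either also leaves $C_{k-1}$ or was at position $k$. The permitted rearrangements are therefore those obtained by repeatedly swapping $p_t$ with a page ahead of it.

In the *demand* variant, $p_t$ must end at the front, so a policy is exactly a stack algorithm. In the *bypass* variant there is no such requirement, which gives the relaxed list update problem. Our theorems hold in both variants.

### B. Problem Formulation

Let $\mathrm{ALG}_k$ count the *misses* at size $k$, that is, the times with $p_t\notin C_k(t-1)$. The total cost of a policy is $\sum_{k=0}^{N-1}\phi_k\mathrm{ALG}_k$.

Let $\mathrm{OPT}$ be the least offline cost. Let $\mathrm{OPT}_k$ be the least number of misses of a single offline cache of size $k$ that starts from $C_k(0)$, with $\mathrm{OPT}_0=T$. Then

$$\mathrm{OPT}\ge\sum_{k=0}^{N-1}\phi_k\mathrm{OPT}_k. \tag{2}$$

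An online policy is $\rho$-competitive if its expected cost on each fixed request sequence is at most $\rho\,\mathrm{OPT}+\text{const}$. Throughout, "const" may depend on $N$ and $c$ but not on the requests. Let $D(c)$ and $R(c)$ be the infima of the ratios attainable for every $N$ by deterministic and randomized policies, respectively. We will express both through

$$\Lambda=\Lambda(c)=\sup_{n:\,c_n>0}\frac{n\,c_n}{S_n}\ \ge 1.$$

## IV. An Algorithm for Nested Caches

A *rank function* is a map $r:2^{\mathcal N}\to\mathbb Z$ with $r(\emptyset)=0$ whose marginals

$$r(q\mid A)=r(A\cup\{q\})-r(A)$$

lie in $\{0,1\}$ and do not increase as $A$ grows. These are the rank functions of matroids. We write $|r|=r(\mathcal N)$ and $r(p)=r(\{p\})$.

Draw weights $w_1,\dots,w_N$ once, independently and uniformly from $[0,1]$. The *greedy set* of $r$ is

$$\mathrm{Gr}(r)=\bigl\{q:\ r(q\mid\{j:w_j<w_q\})=1\bigr\}.$$

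The marginals telescope, so this set has $|r|$ elements. We use two operations:

$$(\mathrm{Pin}_p\,r)(A)=\mathbf 1[p\in A]+r(A\cup\{p\})-r(p),$$

$$(\mathrm{Cap}_m\,r)(A)=\min\{r(A),\,|r|-m\},\qquad 1\le m\le |r|.$$

Pinning reserves a slot for $p$, and raises $|r|$ by one exactly when $r(p)=0$. Capping gives back $m$ slots. Appendix A verifies that both operations produce rank functions.

**Algorithm 1: NestedCap**

*Parameters:* sizes $1\le h_1\le\dots\le h_L\le N$ and a batch size $m\ge1$.

*Initialization:* for each level $i\le L$, set $r_i(A)=|A\cap C_{h_i}(0)|$, $n_i=0$ and $V_i(0)=C_{h_i}(0)$.

*On request $p_t$:*

1. Let $d$ be the number of levels with $r_i(p_t)=0$.
2. In the bypass variant, replace every $r_i$ by $\mathrm{Pin}_{p_t}r_i$.
3. If $d\ge1$, increase $n_d$ by one. If it reaches $m$, reset it to $0$ and replace $r_i$ by $\mathrm{Cap}_m r_i$ for $i=1,\dots,d$.
4. In the demand variant, replace every $r_i$ by $\mathrm{Pin}_{p_t}r_i$.
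5. Set $V_i(t)=\mathrm{Gr}(r_i)$ for every $i$.

The rank functions depend on the requests alone, and the weights enter only in step 5. A value $r_i(A)$ can be computed by unrolling the recorded operations, so step $t$ takes time polynomial in $N$, $L$ and $t$.

## V. Competitiveness at Every Cache Size

**Theorem 1.** *Let $K_i=h_i+L(m-1)$, and let $Y_i$ count the times with $p_t\notin V_i(t-1)$. For every request sequence, Algorithm 1 has the following properties.*

*(i) At all times, $V_1(t)\subseteq\dots\subseteq V_L(t)$ and $h_i\le|V_i(t)|\le K_i$. Moreover, $V_i(t)\subseteq V_i(t-1)\cup\{p_t\}$, and in the demand variant $p_t\in V_i(t)$.*

*(ii) For every level $i$,*

$$E[Y_i]\le\bigl(1+H_{K_i+\beta}-H_m\bigr)\,\mathrm{OPT}_{h_i}.$$

*Proof.* See Appendix A. ∎

Taking $m=1$ answers the first question.

**Corollary 1.1.** *There is one randomized online policy such that, for every request sequence and every $1\le k<N$,*

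$$E[\mathrm{ALG}_k]\le H_{k+\beta}\,\mathrm{OPT}_k.$$

*In particular, some stack algorithm is $H_k$-competitive for all $k$ simultaneously.*

*Proof.* Take $L=N$, $h_i=i$ and $m=1$. By part (i), the sets $C_k(t)=V_k(t)$ are the prefixes of a list that moves legally. Part (ii) gives the bound. ∎

Each level of a stack algorithm is a paging algorithm. By the lower bound of [3], the factor $H_k$ cannot be improved for any $k$.

**Corollary 1.2.** *Suppose $c_j$ is constant for $j>K$, where $K\ge1$. The same policy is $H_{K+\beta}$-competitive without knowing the number of levels, their sizes or their costs.*

*Proof.* We have $\phi_k=0$ for $k>K$ and $\mathrm{ALG}_0=\mathrm{OPT}_0$. Sum Corollary 1.1 with weights $\phi_k$ and apply (2). ∎

## VI. Strategies of the Adversary

Corollary 1.2 is tight when the cost jumps from zero at a single position. It can be far from tight when the cost grows gradually. The next theorem shows what an adversary can force for a given cost function.

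**Theorem 2.** *For every cost function, $\Lambda/2\le D(c)\le2\Lambda$. If $e<\Lambda<\infty$, then*

$$R(c)\ge\ln\Lambda-2\ln\ln\Lambda-4.$$

*If $\Lambda=\infty$, then $R(c)=\infty$.*

*Proof.* See Appendix B. ∎

The deterministic estimates use standard arguments and are included to relate $\Lambda$ to $D(c)$. The upper one rests on an inequality of the kind proved in [19], [20]. The randomized bound uses uniform requests, as in [3], [10]. The number of requested pages is chosen so that most of the cost falls on cache sizes just below that number.

## VII. Multilevel Caching with Heterogeneous Costs

We now let the policy depend on the cost function.

**Theorem 3.** *For every cost function with $\Lambda<\infty$,*

$$R(c)\le\ln\Lambda+O\bigl(1+(\ln\Lambda)^{2/3}\bigr),$$

*where the implied constant is absolute.*

Together with Theorem 2, this answers the second question.

**Corollary 3.1.** *The ratio $R(c)$ is finite exactly when $D(c)$ is. Uniformly over all such cost functions,*

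$$\bigl|R(c)-\ln D(c)\bigr|=O\bigl(1+(\ln D(c))^{2/3}\bigr).$$

The policy sets aside a small fraction of each cache so that caps can be applied in batches. By Theorem 1, this replaces $\ln k$ with roughly $\ln\Lambda$. One batch size cannot suit very different cache sizes, so we use several runs and intersect their caches. Doing so at every level would lose the leading constant. Since each run is already nested, the expensive intersections can be made rare.

The proof rests on three lemmas. Let $F_k$ be the least number of misses of an offline cache of capacity $k$ that starts empty, with $F_0=T$.

**Lemma 4.** *Let sets $W_i(t)$ be computed online and form a chain under inclusion at each time. Suppose that $|W_i(t)|\le k_i$, $W_i(0)\subseteq C_{k_i}(0)$ and $W_i(t)\subseteq W_i(t-1)\cup\{p_t\}$. In the demand variant, suppose also that every nonempty $W_i(t)$ contains $p_t$. Then some online policy maintains $W_i(t)\subseteq C_{k_i}(t)$ for all $i$ and $t$.*

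**Lemma 5.** *For any initial cache, $\mathrm{OPT}_k\le F_k\le\mathrm{OPT}_k+k$. The sequence $F_k$ is nonincreasing for $k\ge0$ and convex for $k\ge1$.*

**Lemma 6.** *Let $0<\delta\le1/(2\Lambda)$ and $j^+=\lfloor(1+\delta)j\rfloor$. Then*

$$\sum_{j=1}^N(F_{j-1}-F_j)\,c_{j^+}\le(1+4\delta\Lambda)\,\mathrm{OPT}+\text{const}.$$

These are proved in Appendices C, D and E.

*Proof of Theorem 3.* Assume $c_N>0$, since otherwise every policy has cost zero. Fix an integer $\ell\ge1$ and put $\delta=1/(2\ell\Lambda)$.

**Levels.** Let $\theta_i=e^{i/\ell}$ and $f_i=\theta_{i+1}-\theta_i$, so that $\theta_i\le\ell f_i$. The *levels* are the integers $i$ with $\theta_i<c_N$. Level $i$ has size $k_i=|\{j\ge1:c_j\le\theta_i\}|<N$. Since $k_i<j$ exactly when $\theta_i<c_j$, telescoping gives

$$c_j\le\sum_{i:\,k_i<j}f_i\le e^{1/\ell}c_j. \tag{3}$$

The left inequality holds for $j\le N$ and the right one for all $j\ge1$.

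Put $g_i=\lceil k_i/(1+\delta)\rceil\le k_i$ and $G=\sum_if_iF_{g_i}$. If $g_i<j$, then $k_i+1\le(1+\delta)j$, and so $k_i<j^+$. Write

$$F_{g_i}=F_N+\sum_{g_i<j\le N}(F_{j-1}-F_j)$$

and note that $F_N\le N$. Then (3) and Lemma 6 yield

$$G\le e^{1/\ell}(1+2/\ell)\,\mathrm{OPT}+\text{const}. \tag{4}$$

**The policy.** Choose $\sigma$ uniformly from $\{0,\dots,\ell^2-1\}$, independently of $w$. Call level $b$ a *leader* if $b\equiv\sigma\pmod{\ell^2}$. Its *band* consists of the levels $i$ with $b\le i<b+\ell^2$. Such a level is a *core* level if $k_i\le2k_b$, and a *tail* level otherwise. The core levels form an initial segment of the band. Define caches $V_i$ as follows.

- If $k_b=0$, the core caches of the band are empty.
- If $k_b\ge1$, the core levels share one run of Algorithm 1, with $m=1+\lfloor\delta k_b/(2\ell^2)\rfloor$ and $h_i=k_i-\ell^2(m-1)$.
- Each tail level has its own run, with $L=1$, $m=1+\lfloor k_i/(3e^\ell)\rfloor$ and $h_i=k_i-m+1$.

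All runs use the same $w$, so only finitely many of them are distinct. Theorem 1(i) gives $|V_i(t)|\le k_i$ in every case. It also shows that the sets $W_i(t)=\bigcap_{i'\ge i}V_{i'}(t)$ satisfy the hypotheses of Lemma 4. We use the policy supplied by that lemma.

**Charging a request.** If $p_t$ lies in every $V_i(t-1)$, its cost is zero by (3). Otherwise, let $i$ be the highest level whose cache misses it. Then $p_t\in C_{k_{i'}}(t-1)$ for all $i'>i$, so by (3) the cost is at most $\theta_{i+1}$.

If $i$ is a tail level, we use $\theta_{i+1}\le(\ell+1)f_i$. If $i$ is a core level with leader $b$, then all of the levels $b,\dots,i$ miss, because their caches are nested. In that case we use $\theta_{i+1}\le\ell f_b+(f_b+\dots+f_i)$. With $Y_i$ counting the misses of $V_i$, the total cost is therefore at most

$$\sum_{i\text{ core}}f_iY_i+\ell\sum_{b\text{ leader}}f_bY_b+(\ell+1)\sum_{i\text{ tail}}f_iY_i. \tag{5}$$

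**Core levels.** If $k_b\ge1$, then $h_i\ge(1-\delta/2)k_i\ge k_i/(1+\delta)$, so $h_i\ge g_i\ge1$. Also $(k_i+1)/m\le3k_b/m\le6\ell^2/\delta$. We have $H_a-H_m\le\ln(a/m)$ for $a\ge m$, so Theorem 1(ii) and Lemma 5 give

$$E[Y_i\mid\sigma]\le\alpha F_{g_i},\qquad\alpha=1+\ln(12\ell^3\Lambda).$$

This also holds when $k_b=0$, since then $Y_i=T=F_{g_i}$. Each level is a leader with probability $\ell^{-2}$. The first two terms of (5) thus have total expectation at most $(1+1/\ell)\alpha G$.

**Tail levels.** Here $(k_i+1)/m\le6e^\ell$, so $E[Y_i\mid\sigma]\le(\ell+3)F_{h_i}$. We claim that

$$F_{h_i}\le F_{k_i}+e^{-\ell}F_{k_b}.$$

This is clear if $m=1$. Otherwise $k_i\ge3$. Then $a=\lceil k_i/2\rceil$ satisfies $\max\{1,k_b\}\le a\le h_i$ and $k_i-a\ge k_i/3$. By convexity and monotonicity,

$$F_{h_i}\le F_{k_i}+\frac{k_i-h_i}{k_i-a}F_a\le F_{k_i}+e^{-\ell}F_{k_b}.$$

Since $f_i\le e^\ell f_b$, it follows that

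$$f_i\,E[Y_i\mid\sigma]\le(\ell+3)\bigl(f_iF_{k_i}+f_bF_{k_b}\bigr).$$

A band has at most $\ell^2$ levels, each level is a leader with probability $\ell^{-2}$, and $F_{k_i}\le F_{g_i}$. The last term of (5) therefore has expectation at most $2(\ell+1)(\ell+3)G$.

**Choice of $\ell$.** Combining these bounds with (4),

$$R(c)\le e^{1/\ell}\Bigl(1+\frac2\ell\Bigr)\Bigl[\Bigl(1+\frac1\ell\Bigr)\bigl(1+\ln(12\ell^3\Lambda)\bigr)+2(\ell+1)(\ell+3)\Bigr].$$

The right side is $\ln\Lambda+O(\ell^{-1}\ln\Lambda+\ell^2)$. Taking $\ell=\lceil(1+\ln\Lambda)^{1/3}\rceil$ completes the proof. ∎

## VIII. Worked Examples

### A. Three Pages

Run the policy of Corollary 1.1 in the demand variant on the list $(1,2,3)$. A request to page 3 gives $V_1=\{3\}$, while $V_2$ holds page 3 and the lighter of pages 1 and 2. A subsequent request to page 1 misses at size two with probability $1/2$.

The expected numbers of misses at sizes one and two are $2$ and $3/2$, against offline values $2$ and $1$. The factors $H_1$ and $H_2$ are thus attained on the same sequence.

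### B. Three Cost Functions

For paging, $c_j=\mathbf 1[j>k]$ and $\Lambda=k+1$. We recover the classical ratio $(1+o(1))\ln k$.

If hits cost $1$ and misses cost $M\ge1$, the supremum defining $\Lambda$ is attained at $n=k+1$. Then $\Lambda=(k+1)M/(k+M)$, and $R(c)=(1+o(1))\ln\min\{k,M\}$.

For polynomial costs $c_j=j^a$, we have $S_n\ge n^{a+1}/(a+1)$, with asymptotic equality. Hence $\Lambda=a+1$, and $R(c)=(1+o(1))\ln a$ as $a\to\infty$, although the number of levels is unbounded.

## IX. Conclusions

Sharing one weight vector among all budgets yields nested caches at no loss in the randomized competitive ratio. Batching the caps then gives the optimal leading constant for every memory hierarchy.

Two refinements remain open. The lower-order terms in Theorems 2 and 3 do not match. Also, the policy of Theorem 3 uses the cost function, whereas that of Corollary 1.1 does not. We do not know whether one policy attains $(1+o(1))\ln D(c)$ for all cost functions together.

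## Appendix A. Proof of Theorem 1

**Structure.** Under $\mathrm{Pin}_p r$, the marginal of $p$ at a set $A\not\ni p$ is $1$. The marginal of $q\ne p$ is $r(q\mid A\cup\{p\})$. Under $\mathrm{Cap}_m r$, the marginal of $q$ is

$$r(q\mid A)\cdot\mathbf 1\bigl[\,|r|-r(A)>m\,\bigr]. \tag{6}$$

All these marginals lie in $\{0,1\}$ and are nonincreasing in $A$, so both operations produce rank functions.

During step $t$, no marginal of a page other than $p_t$ increases. Hence $V_i(t)\subseteq V_i(t-1)\cup\{p_t\}$. In the demand variant the pin comes last, so $p_t\in V_i(t)$.

Write $r\preceq r'$ if $r(q\mid A)\le r'(q\mid A)$ for all $q$ and $A$. This relation implies $\mathrm{Gr}(r)\subseteq\mathrm{Gr}(r')$, and it is preserved when both functions are pinned. Summing marginals shows that it also implies $|r|-r(A)\le|r'|-r'(A)$. By (6), it is therefore preserved when both functions are capped, or when only $r$ is capped.

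It follows by induction that $r_1\preceq\dots\preceq r_L$ at all times. The caches are thus nested, and the levels with $r_i(p_t)=0$ in step 1 are exactly $1,\dots,d$. Consequently, after every request,

$$|r_i|=h_i+\sum_{d\ge i}n_d\in[h_i,K_i].$$

A request that triggers a cap at level $i$ begins with $|r_i|\ge h_i+m-1\ge m$, so the cap is defined. This proves (i).

For (ii), fix a level and drop its index from $r_i$ and $h_i$. Let $\gamma_t=1-r(p_t)$, evaluated before step $t$, and let $\Gamma=\sum_t\gamma_t$.

**Comparison with the optimum.** We show that $\Gamma\le\mathrm{OPT}_h$. Let $O_t$ be an optimal cache of size $h$, and let $z_t=\mathbf 1[p_t\notin O_{t-1}]$. Let $r$ and $r'$ be the functions before and after step $t$, and write $p=p_t$. First,

$$r'(O_t)=\mathbf 1[p\in O_t]+r(O_t\cup\{p\})-r(p). \tag{7}$$

Without a cap, this is the definition of pinning. A cap in the bypass variant is at height $|r'|\ge h=|O_t|$, so it does not affect this value. A cap in the demand variant is at height $|r'|-1\ge h-1$. In that case $p\in O_t$ and $r(p)=0$, so $r(O_t)\le h-1$ and the cap again has no effect.

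If $p\in O_t$, then $r(O_t)\ge r(O_{t-1})-z_t$. If $p\notin O_t$, then $O_t=O_{t-1}$ and $z_t=1$. In both cases, (7) gives

$$r'(O_t)\ge r(O_{t-1})+\gamma_t-z_t.$$

The rank of the optimal cache starts at $h$ and never exceeds $h$. Summing over $t$ gives $\Gamma\le\mathrm{OPT}_h$.

**The potential.** Let $X_u$ contain each page independently with probability $u$, and define

$$\Phi(r)=\int_0^1\frac{E[r(X_u)]-u|r|}{1-u}\,du.$$

The numerator is a polynomial that vanishes at $u=1$, so the integral is finite. Fix a basis $B$, that is, a set with $r(B)=|B|=|r|$. Then $r(A)\ge|A\cap B|$ for all $A$, so $\Phi(r)\ge0$. Initially $\Phi=0$.

**Effect of a pin.** Put $\pi(u)=E[r(p\mid X_u\setminus\{p\})]$. The function $r$ does not depend on the weights, so conditioning on $w_p=u$ gives

$$P(p\in\mathrm{Gr}(r))=\int_0^1\pi(u)\,du.$$

Pinning $p$ changes the numerator in $\Phi$ by

$$u+(1-u)\pi(u)-r(p)-u\bigl(1-r(p)\bigr)=(1-u)\bigl(\pi(u)-r(p)\bigr).$$

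The pin at time $t$ therefore changes $\Phi$ by exactly

$$\gamma_t-P\bigl(p_t\notin V_i(t-1)\bigr). \tag{8}$$

This remains true when a cap precedes the pin. In that case $r(p_t)=0$ both before and after the cap, so $p_t$ belongs to neither greedy set.

**Effect of a cap.** Let $K=|r|$ just before the cap, so that $m\le K\le K_i+\beta$. Put $v=1-u$. For a basis $B$, the variable $Z=|B\setminus X_u|$ is binomial with parameters $K$ and $v$, and $r(X_u)\ge K-Z$. The numerator in $\Phi$ changes by

$$um-E\bigl[(r(X_u)-K+m)_+\bigr]\le um-E[(m-Z)_+]=E[\min\{m,Z\}]-vm.$$

The beta integral gives $\int_0^1P(Z=j)\,v^{-1}dv=1/j$ for $1\le j\le K$. The cap thus raises $\Phi$ by at most

$$\sum_{j=1}^K\frac{\min\{m,j\}}{j}-m=m(H_K-H_m). \tag{9}$$

**Summation.** Each cap at level $i$ consumes $m$ increments of a counter $n_d$ with $d\ge i$. There are $\Gamma$ such increments, and hence at most $\Gamma/m$ caps. Summing (8) and (9), and using $\Phi\ge0$ at the end, we obtain

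$$E[Y_i]\le\Gamma+\Gamma\,(H_{K_i+\beta}-H_m).$$

Since $\Gamma\le\mathrm{OPT}_{h_i}$, part (ii) follows. ∎

## Appendix B. Proof of Theorem 2

We use one published fact [1], [21]. In the demand variant, evicting the page whose next request is furthest away, with ties broken in a fixed order, is optimal at every size and gives nested caches. This policy is legal in both variants. Writing $\mathrm{OPT}^{\mathrm d}_k$ for the optimum at size $k$ in the demand variant, we have

$$\mathrm{OPT}\le\sum_{k<N}\phi_k\mathrm{OPT}^{\mathrm d}_k. \tag{10}$$

We also use the identity $S_n=\sum_{k<n}\phi_k(n-k)$.

**Deterministic lower bound.** Take $N=n\ge2$ with $c_n>0$, and always request the last page of the online list. The online cost is $Tc_n$.

For comparison, start from a list with a fixed front page and the other pages in uniformly random order. Always swap the requested page with the front page. The order behind the front stays uniform, so a request misses at size $k\ge1$ with probability at most $(n-k)/(n-1)$. By Lemma 5, the different initial cache accounts for at most $k$ misses.

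Thus (10) gives $\mathrm{OPT}\le TS_n/(n-1)+\text{const}$. Hence $D(c)\ge(n-1)c_n/S_n$, and taking the supremum gives $D(c)\ge\Lambda/2$.

**Deterministic upper bound.** Run move-to-front, and let $j_t$ be the position of $p_t$ when it is requested. Fix $k\ge1$ and an optimal cache $O$ of size $k$. Count the pairs $(x,y)$ with $x\notin O$, $y\in O$ and $x$ ahead of $y$ in the online list. The count starts at zero.

A hit of $O$ lowers the count by at least $(j_t-k)_+$. On a miss of $O$, moving $p_t$ to the front raises the count by at most $k$. Admitting this front page to $O$ in place of another page cannot raise it further. The sum of $(j_t-k)_+$ over the hits is therefore at most $k\,\mathrm{OPT}_k$, and

$$\sum_t(1-k/j_t)_+\le2\,\mathrm{OPT}_k.$$

This inequality also holds for $k=0$. Since

$$c_j\le\Lambda S_j/j=\Lambda\sum_k\phi_k(1-k/j)_+,$$

inequality (2) bounds the online cost by $2\Lambda\,\mathrm{OPT}$.

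**Randomized lower bound.** Choose $n_0$ with $\lambda=n_0c_{n_0}/S_{n_0}\ge e$. Put $y=\ln\lambda$ and $z=\ln(\lambda/(4y^2))\le y$. It suffices to prove $R(c)\ge z-2$ and let $\lambda\to\Lambda$. We may assume $z>0$.

Since $\lambda\le n_0$, the integer $s=\lceil n_0y^2/\lambda\rceil$ satisfies $s\le2n_0y^2/\lambda<n_0/2$. Take $N=n=n_0+s$, so that

$$S_n\ge s\,c_{n_0}\ge y^2S_{n_0}.$$

Draw the requests independently and uniformly. Every online policy then pays $S_n/n$ per request in expectation.

For $k\le n_0-s$, use $E[\mathrm{OPT}^{\mathrm d}_k]\le T(n-k)/n$ and $n-k\le2(n_0-k)$. These sizes contribute at most $2TS_{n_0}/n\le2TS_n/(ny^2)$ to the expectation of (10).

For $k>n_0-s$, cut the sequence into phases, each ending when its $k$-th distinct page appears. The phase lengths are independent and identically distributed, with mean

$$n(H_n-H_{n-k})\ge n\ln\frac{n+1}{n-k+1}\ge n\ln\frac{n_0}{2s}\ge nz.$$

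An offline cache can avoid evicting any page that occurs in the current phase. It then misses at most $n-k$ times per phase. By the elementary renewal theorem,

$$\limsup_{T\to\infty}\frac{E[\mathrm{OPT}^{\mathrm d}_k]}{T}\le\frac{n-k}{nz}.$$

Adding the two ranges in (10) gives

$$\limsup_{T\to\infty}\frac{E[\mathrm{OPT}]}{T}\le\frac{S_n}{n}\Bigl(\frac2{y^2}+\frac1z\Bigr).$$

Averaging the competitive inequality over the requests yields $R(c)\ge z/(1+2z/y^2)\ge z-2$. ∎

## Appendix C. Proof of Lemma 4

We use the priority construction of [1]. At time $t$, order the pages so that every $W_i(t)$ is an initial segment. In the demand variant, put $p_t$ first. Let $C_k(t)$ consist of the first $k$ pages of $C_k(t-1)\cup\{p_t\}$ in this order. Then (1) holds.

The candidate set for size $k+1$ contains that for size $k$ and has at most one more page. Hence $C_k(t)\subseteq C_{k+1}(t)$. By induction, $W_i(t)$ lies in the candidate set for size $k_i$. It is an initial segment with at most $k_i$ pages, so it is retained. ∎

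## Appendix D. Proof of Lemma 5

A full cache can always keep a superset of an initially empty cache of the same capacity. Conversely, an initially empty cache can copy a full one, except for initial pages that have not yet been requested. This costs at most $k$ extra misses. Monotonicity is immediate.

For convexity, consider each request $t$ whose page was last requested at some time $s$. In the bypass variant, a set of such requests can all be hits exactly when every time lies in at most $k$ of their intervals $[s,t-1]$. In the demand variant, one slot holds the current request. The condition becomes that every time lies in at most $k-1$ of the intervals $[s+1,t-1]$.

In either case the constraint matrix has consecutive ones in each column, so it is totally unimodular. The largest number of hits therefore equals the value of the linear relaxation. That value is concave in the right-hand side, and hence in $k$ for $k\ge1$. ∎

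## Appendix E. Proof of Lemma 6

Let $n\ge2$. By the definition of $\Lambda$,

$$S_{n^+}-S_n\le\delta n\,c_{n^+}\le\delta\Lambda S_{n^+}.$$

Since $\delta\Lambda\le1/2$, this gives $S_{n^+}\le2S_n$. Therefore

$$S_{n^+}-S_n\le2\delta\Lambda S_n\le4\delta\Lambda(S_n-c_1).$$

The map $j\mapsto j^+$ is strictly increasing and fixes $1$, so

$$\sum_{j=2}^nc_{j^+}\le S_{n^+}-c_1\le(1+4\delta\Lambda)\sum_{j=2}^nc_j.$$

By Lemma 5, the numbers $x_j=F_{j-1}-F_j$ are nonnegative, and nonincreasing for $j\ge2$. Summation by parts over $j\ge2$, together with $1^+=1$, gives

$$\sum_{j=1}^Nx_jc_{j^+}\le(1+4\delta\Lambda)\sum_{j=1}^Nx_jc_j.$$

Finally, Lemma 5 and (2) give

$$\sum_{j=1}^Nx_jc_j=\sum_{k<N}\phi_k(F_k-F_N)\le\mathrm{OPT}+Nc_N.\qquad ∎$$
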